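# How Many Marginal Probabilities Identify a Mixture of Plackett-Luce Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based algorithms for mixtures of Plackett-Luce models select a set of partial orders in advance and fit their marginal probabilities. Zhao and Xia (2019) showed that $O(m)$ short partial orders suffice for nonuniform mixtures of two models over $m$ alternatives. We determine how far this can be extended. For fixed $k$ and all $2k\le l\le m$, the least number of structured partial orders of length at most $l$ that identify every mixture of $k$ models is $\Theta\big(m(m/l)^{\lfloor\log_2k\rfloor}\big)$. For generic mixing coefficients and arbitrary components, it is $\Theta\big(m(m/l)^{\lfloor\log_2(k+1)\rfloor-1}\big)$. In particular, $O(m)$ orders of bounded length do not suffice for three components, whatever the coefficients. We also prove that two distinct mixtures agree on at most an $m^{-1+o(1)}$ fraction of all rankings, where the exponent is optimal. It follows that the probabilities of $(4+o(1))km$ random rankings identify all mixtures simultaneously.

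## 1 Introduction

A film festival screens $m$ films and wants to learn the few kinds of taste in its audience. Before the doors open, it decides what to tally: how often $a_3$ is chosen from $\{a_1,a_2,a_3\}$, how often $a_4\succ a_7\succ a_2$ is reported, and so on. The list of tallies should be short. Yet if two different audiences produce the same expected tallies, no number of ballots will separate them. How long must the list be?

This problem arises whenever a mixture of $k$ Plackett-Luce models ($k$-PL) is learned by the generalized method of moments (GMM). Zhao and Xia [19] gave two lists for $k=2$. One has about $\frac32m^2$ top-2 and 2-way orders. The other has only $O(m)$ choice orders and handles nonuniform mixtures. This contrasts with the quadratic lower bound of Chierichetti et al. [3] for uniform mixtures, and suggests the following question.

> *How many preselected marginal probabilities, each involving at most $l$ alternatives, are needed to identify $k$-PL?*

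There are two difficulties. Counting parameters gives only a lower bound of $km-1$, which turns out to be far from the truth. For the upper bound, one list must separate all pairs of mixtures while using only $O(l)$ of the $l!$ rankings of any set of $l$ alternatives.

### 1.1 Our Contributions

We answer the question up to a factor depending only on $k$. Throughout, let
$$h=\lfloor\log_2k\rfloor,\qquad h'=\lfloor\log_2(k+1)\rfloor-1 .$$

**Lower bounds.** Identifying $k$-PL takes at least $(m-1)(\lfloor m/2\rfloor/l)^{h}$ marginal probabilities, for any combination of top, $l$-way and choice orders. The same bound with $h'$ in place of $h$ holds for every vector of mixing coefficients (Theorem 1).

**Matching upper bounds.** Both bounds are attained, up to a factor depending on $k$, for all $2k\le l\le m$ (Theorem 4). The first cases are as follows.

| $k$ | all mixtures | generic mixing coefficients |
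|---|---|---|
| $2$ | $\Theta(m^2/l)$ | $\Theta(m)$ (upper bound in [19]) |
| $3$ | $\Theta(m^2/l)$ | $\Theta(m^2/l)$ |
| $4,5,6$ | $\Theta(m^3/l^2)$ | $\Theta(m^2/l)$ |
| $7$ | $\Theta(m^3/l^2)$ | $\Theta(m^3/l^2)$ |

**Identifiability from few linear orders.** The main step in the upper bounds is that two distinct mixtures disagree on all but an $m^{-1+o(1)}$ fraction of linear orders (Theorem 2). Hence $(4+o(1))km$ linear orders identify $k$-PL, within a factor $4+o(1)$ of the number of parameters (Theorem 3). No separation, boundedness or genericity is assumed.

### 1.2 Related Work and Discussions

**Number of marginal probabilities.** Besides [19], the closest work is [3], on uniform mixtures of two components. There a query returns the whole choice distribution on a set of size $l$. With nonadaptive queries, $\Omega(m^2/l^2)$ are necessary and $O(m^2)$ suffice, while $O(m)$ adaptive queries suffice. We count individual probabilities, as GMM does. Our lower bound on this count is larger by a factor of $l$ already for $k=2$, and it also covers top-$l$ orders. Tang [16] studies adaptive queries for two components, and [2] treats a single component. We know of no earlier tight bound for $k\ge3$.

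**Identifiability.** Zhao et al. [18] proved that $k$-PL is not identifiable for $m\le2k-1$ and that 2-PL is identifiable for $m\ge 4$. By [19, Theorem 1], $l$-way orders cannot identify $k$-PL when $l<2k$, which explains the range of $l$ above. Generic identifiability [17, 18] discards a null set of component parameters. We always allow arbitrary components.

**Techniques.** Parity constructions for ranking mixtures appear in [1, 3, 13]. The threshold $\lfloor\log_2k\rfloor+1$ occurs in Mao and Wu's work on mixtures of permutations [13], and it reflects the classical bound on null designs [8]. The Borsuk–Ulam theorem is a standard source of lower bounds on the number of measurements [4]. We use it to choose one direction of the parity construction.

In Section 5, the division into a low-rank case and a spread case, and the use of decoupling, follow work on geometric Littlewood–Offord problems [7, 9]. The Fourier estimate there is a form of Halász's inequality [6, 10], and Lemma 3 adapts Ruzsa's triangle inequality [15]. Theorem 3 follows from Theorem 2 by the hitting-set and double-sampling method of [11, 12].

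## 2 Preliminaries

Let $\mathcal A=\{a_1,\dots,a_m\}$ and $\Delta=\{\theta\in\mathbb R^m_{>0}:\sum_i\theta_i=1\}$. Write $\theta(T)=\sum_{a_i\in T}\theta_i$. For a linear order $R$, let $T_j(R)$ be the set of its $j$ lowest-ranked alternatives.

**Definition 1 (Plackett-Luce model).** The probability of $R$ is
$$\Pr(R\mid\theta)=\frac{\theta_1\cdots\theta_m}{\prod_{j=1}^m\theta(T_j(R))}.\tag{1}$$

This expression is unchanged when $\theta$ is rescaled. As in [19], we consider three kinds of *structured partial orders*. Each *names* $j$ alternatives, and we call $j$ its *length*.

- A **top-$j$** order $a_{i_1}\succ\dots\succ a_{i_j}\succ\text{others}$ has probability $\prod_{p\le j}\theta_{i_p}/(1-\sum_{q<p}\theta_{i_q})$ for $\theta\in\Delta$.
- A **$j$-way** order ranks a set $B$ of size $j$. Its probability is (1) for the restriction of $\theta$ to $B$.
- A **choice-$j$** order selects $a_i$ from a set $B$ of size $j$. Its probability is $\theta_i/\theta(B)$.

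On $\Delta$, each of these probabilities is a continuous function of the named coordinates alone.

**Definition 2 ($k$-PL).** A *mixture* is a probability measure $\mu=\sum_r\alpha_r\delta_{\theta^{(r)}}$ on $\Delta$ with at most $k$ atoms. For any signed measure $\sigma=\sum_rc_r\delta_{\theta^{(r)}}$, put $\Pr(O\mid\sigma)=\sum_rc_r\Pr(O\mid\theta^{(r)})$.

Treating mixtures as measures removes label switching. We write $\mathbb P$ for probabilities over our own random choices. We use three published results.

**Fact 1 (Borsuk–Ulam).** A continuous odd map from the unit sphere of a $D$-dimensional real normed space to $\mathbb R^j$, with $j<D$, has a zero.

**Fact 2 ([5, Theorem 1.1]).** Let $\Gamma$ be a subgroup of $(\mathbb C^*)^n$ of finite rank $\rho$, not necessarily finitely generated, and let $c_1,\dots,c_n\in\mathbb C^*$. The equation $\sum_rc_rx_r=1$ has at most $\exp((6n)^{3n}(\rho+1))$ solutions $x\in\Gamma$ for which no nonempty subsum vanishes.

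**Fact 3 ([14]).** Let $Q_1,\dots,Q_M$ be real polynomials of degree at most $D$ in $v$ variables. As $x$ ranges over $\mathbb R^v$, there are at most $\binom{MD+v}{v}$ distinct *zero patterns* $\{i:Q_i(x)=0\}$.

## 3 Identifying Sets of Partial Orders

**Definition 3.** A set $E$ of structured partial orders *identifies* a mixture $\mu$ if no other mixture $\nu$ satisfies $\Pr(O\mid\nu)=\Pr(O\mid\mu)$ for all $O\in E$. Among sets of orders of length at most $l$:

- $N_k(m,l)$ is the least size of a set that identifies every mixture;
- $N_{\vec\alpha}(m,l)$ is the least size of a set that identifies every mixture with the positive coefficients $\vec\alpha=(\alpha_1,\dots,\alpha_k)$.

The learner is not told $\vec\alpha$, so $\nu$ is unrestricted in both cases.

In the model $k$-PL-$\Phi$ of [19], an agent draws a structure independently of her ranking and reports one partial order of that structure. If $\mu$ and $\nu$ agree on $E$, the counts of the structures and of the orders in $E$ have the same joint law under both. No estimator based on these counts can then be consistent at both mixtures.

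**Example 1.** For $m=7$, the "choice-4" set of [19] consists of choices within $\{a_1,a_2,a_3,a_4\}$ and within $\{a_1,a_5,a_6,a_7\}$. Let $\theta(x,y)\propto(1,x,1,1,y,1,1)$. Each selected probability depends on only one of $x$ and $y$. So, as in [3], the mixtures
$$\tfrac12\delta_{\theta(1,1)}+\tfrac12\delta_{\theta(2,2)}\qquad\text{and}\qquad\tfrac12\delta_{\theta(1,2)}+\tfrac12\delta_{\theta(2,1)}$$
agree on this set. The consistency result [19, Theorem 4] for this set therefore needs the nonuniformity mentioned in that paper's introduction.

## 4 Lower Bounds

**Theorem 1.** *Let $m\ge2k$ and $1\le l\le m$.*

*(a) $N_k(m,l)\ge(m-1)(\lfloor m/2\rfloor/l)^{h}$. Any smaller set fails to separate two uniform mixtures.*

*(b) For every $\vec\alpha$, $N_{\vec\alpha}(m,l)\ge(m-1)(\lfloor m/2\rfloor/l)^{h'}$.*

*Proof.* Put $M=\lfloor m/2\rfloor$. We first construct a signed measure that $E$ cannot detect.

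**Claim 1.** *Let $0\le d\le M$, and let $E$ consist of fewer than $(m-1)(M/l)^d$ orders of length at most $l$. There are distinct points $\theta_\xi\in\Delta$, indexed by $\xi=(\xi_0,\dots,\xi_d)\in\{\pm1\}^{d+1}$, such that $\sigma=\sum_\xi\xi_0\cdots\xi_d\,\delta_{\theta_\xi}$ satisfies $\Pr(O\mid\sigma)=0$ for all $O\in E$.*

*Proof of Claim 1.* Fix $M$ disjoint pairs of alternatives. An order *touches* a pair if it names at least one of its members, so it touches at most $l$ pairs. Choose $d$ distinct pairs uniformly at random. A given order touches all of them with probability at most $(l/M)^d$. Hence there are pairs $\{a_{i_t},a_{j_t}\}$, $1\le t\le d$, such that the set $E_0\subseteq E$ of orders touching all of them has size at most $m-2$.

For $u\in\mathbb R^m$ with $\sum_iu_i=0$ and $\|u\|_\infty=1$, define
$$\theta_\xi=\frac1m\Big(\vec1+\frac{\xi_0}4u+\sum_{t=1}^d\frac{\xi_t}2(e_{i_t}-e_{j_t})\Big),$$
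where the $e_i$ are the standard basis vectors. These points lie in $\Delta$, have coordinates in $[\frac1{4m},\frac7{4m}]$, and are at pairwise $\ell_\infty$-distance at least $\frac1{2m}$. Let $\sigma_u$ be the corresponding signed measure.

If $O$ does not touch the $t$-th pair, flipping $\xi_t$ preserves $\Pr(O\mid\theta_\xi)$ and reverses its coefficient. So $\Pr(O\mid\sigma_u)=0$ for all $u$ and all $O\in E\setminus E_0$.

Flipping $\xi_0$ shows that $\sigma_{-u}=-\sigma_u$. Thus $u\mapsto(\Pr(O\mid\sigma_u))_{O\in E_0}$ is a continuous odd map on the unit sphere of an $(m-1)$-dimensional space. It has a zero by Fact 1. ∎

**(a)** Take $d=h$. The measure $\sigma$ has $2^h\le k$ positive atoms and $2^h$ negative atoms. Add the same $k-2^h$ new points to both sets. The uniform mixtures on the two resulting sets differ by $\sigma/k$, so they agree on $E$.

**(b)** Take $d=h'$, so that $\sigma$ has at most $k+1$ atoms. Choose $\mu$ with coefficients $\vec\alpha$ and $k$ distinct components that include all atoms of $\sigma$ except exactly one negative atom. Let $\tau$ be the least mass that $\mu$ puts on a positive atom of $\sigma$. Then $\nu=\mu-\tau\sigma$ is a probability measure. Compared with $\mu$, it gains one atom and loses at least one. So $\nu$ is a different mixture that agrees with $\mu$ on $E$. ∎

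The atoms of $\sigma$ have weights within a factor $7$ of each other, and any two of them differ by a constant factor in some coordinate. The obstruction is therefore not caused by extreme or nearly equal components.

**Corollary 1.** *The "top-2 and 2-way" set of [19] is within a factor $6+o(1)$ of the smallest set of orders of length at most $2$ that identifies 2-PL. For fixed $k\ge3$ and any $\vec\alpha$, a set of $O(m)$ orders can suffice only if $l=\Omega(m)$.*

## 5 Identifiability from Few Linear Orders

The next theorem applies with $n=2k$ to the difference of two distinct mixtures.

**Theorem 2.** *Fix $n$ and $0<\gamma<1$, and let $m$ be sufficiently large. For every nonzero signed measure $\sigma$ on $\Delta$ with at most $n$ atoms, at most an $m^{-\gamma}$ fraction of linear orders $R$ satisfy $\Pr(R\mid\sigma)=0$.*

No exponent larger than $1$ is possible. For $\theta\propto(x,1,\dots,1)$, each order with $a_1$ in second place has probability
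$$\frac{x}{(x+m-1)(x+m-2)(m-2)!}.$$
This takes the same value at $x=1$ and $x=(m-1)(m-2)$. So two single models can agree on a $1/m$ fraction of orders.

The proof uses four lemmas. Fix $n\ge2$ distinct points $\theta^{(r)}\in\Delta$ and nonzero reals $c_r$. Let $G$ be the multiplicative group $\mathbb R^n_{>0}$ modulo scalar multiples. Taking logarithms makes $G$ a vector space over $\mathbb Q$. Define
$$Z=\Big\{x\in G:\ \sum_rc_rx_r=0\text{ and no proper nonempty subsum vanishes}\Big\}.$$
Let $R$ be a uniformly random linear order, and put $P(R)=(\Pr(R\mid\theta^{(r)}))_r\in G$.

Call two alternatives *parallel* if their vectors $v_i=(\theta_i^{(r)})_r$ are proportional. Since the components are distinct, there are at least two parallel classes. The first lemma handles the case in which one class is very large.

**Lemma 1.** *If a parallel class $C$ has size $m-q$, then $\mathbb P(P(R)\in Z)\le nq/m$.*

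*Proof.* Rescale the components so that each member of $C$ has the same weight in all of them. Let $a$ be the lowest-ranked alternative outside $C$, and let $p$ be the number of alternatives below it.

Condition on $a$ and on the order induced on $\mathcal A\setminus\{a\}$. Let $g$ be the length of the maximal run of members of $C$ at the bottom of this order. Then $p$ is uniform on $\{0,\dots,g\}$. For $0\le j\le g$, let $s_j$ be the total weight of the $j$ lowest members of the run. Let $x_r$ be the weight of $a$ in component $r$. By (1),
$$\Pr(R\mid\theta^{(r)})=K_r\frac{L_p(x_r)}{s_1\cdots s_p},\qquad L_p(x)=\prod_{j=0}^{p-1}(x+s_j),$$
where $K_r>0$ does not depend on $p$.

The $x_r$ are not all equal, because $a\notin C$. Merge the terms of $\sum_rc_rK_rL_p(x_r)$ that have equal $x_r$. If a merged coefficient is zero, a proper subsum vanishes for every $p$, and $P(R)\notin Z$. Otherwise, after relabeling, $P(R)\in Z$ requires
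$$f(p):=\sum_{u=1}^ed_uL_p(x_u)=0,$$
where $e\le n$, the $x_u>0$ are distinct, and all $d_u\ne0$.

We show by induction on $e$ that no such $f$ admits $p_0<\dots<p_e$ with $(-1)^if(p_i)\ge0$ for all $i$. This is clear for $e=1$. For $e>1$, the function $F(p)=f(p)/L_p(x_e)$ satisfies
$$F(p)-F(p+1)=\frac{\sum_{u<e}d_u(x_e-x_u)L_p(x_u)}{L_{p+1}(x_e)}.$$
If the $p_i$ existed, then $(-1)^i(F(p_i)-F(p_{i+1}))\ge0$ for $i<e$. So each interval $[p_i,p_{i+1})$ would contain a point where $(-1)^i$ times the numerator is nonnegative. This contradicts the induction hypothesis.

In particular, $f$ has at most $n$ zeros. Therefore
$$\mathbb P(P(R)\in Z)\le n\,\mathbb E\frac1{g+1}=n\,\mathbb P(p=0)=\frac{nq}m.\qquad∎$$

When no class is very large, we split $P(R)$ into independent factors. All random elements of $G$ below take finitely many values.

**Definition 4.** A random $X\in G$ is *$(\kappa,\epsilon)$-diffuse* if there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge\kappa$ and $\mathbb P(\mathcal G,X=x)\le\epsilon$ for all $x$.

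The event may use auxiliary randomness, so this is a property of the law of $X$. For independent variables, we take the pairs $(X,\mathcal G)$ to be independent.

Let $T,B\subseteq\mathcal A$ be disjoint, with $|B|=b$. Order $B$ uniformly at random, and let $B_j$ be its $j$ lowest members. The *block factor* is the element $X\in G$ with
$$X_r=\prod_{j=1}^b\theta^{(r)}(T\cup B_j)^{-1}.$$

**Lemma 2.** *There are absolute constants $\kappa>0$ and $b_0$ with the following property. If $b\ge b_0$ and $B$ meets two parallel classes, then there is a function $X'$ of the same random order such that $X'$ has the same law as $X$ and $X'/X$ is $(\kappa,1/b)$-diffuse.*

*Proof.* Choose coordinates $r,r'$ in which two members of $B$ are not proportional. In this proof, project all $v_i$ to these two coordinates.

For any three vectors in the plane, $\det(v_1,v_2-v_3)$ and its two cyclic shifts are the pairwise sums of $\det(v_1,v_2)$, $\det(v_2,v_3)$ and $\det(v_3,v_1)$. So they all vanish only if these three determinants do. We can therefore choose distinct $a,a'\in B$ such that the numbers
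$$z_i=\det(v_i,v_{a'}-v_a),\qquad a_i\in B\setminus\{a,a'\},$$
are not all zero. Let $X'$ be the block factor after $a$ and $a'$ exchange places. It has the same law as $X$.

Let $U_j$ consist of $T$ and the $j$ lowest members of $B\setminus\{a,a'\}$. Put $\psi(U)=\theta^{(r)}(U)/\theta^{(r')}(U)$. Suppose $a$ is below $a'$, and that they have $p\le p'$ members of $B\setminus\{a,a'\}$ below them, respectively. Then
$$\frac{X'_r/X_r}{X'_{r'}/X_{r'}}=\prod_{j=p}^{p'}\frac{\psi(U_j\cup\{a\})}{\psi(U_j\cup\{a'\})}.\tag{2}$$
With $S_j=\sum_{a_i\in U_j}v_i$, the logarithm of the $j$-th factor has the sign of
$$W_j=\det(S_j+v_a,\,S_j+v_{a'})=W_0+\sum_{a_i\in U_j\setminus T}z_i .$$

We next show that $W_j$ often keeps one strict sign for a long time. Put $\bar z=\sum_i z_i$, and rescale $W$ and $z$ so that $|\bar z|+\|z\|_2=1$. Generate the order of $B\setminus\{a,a'\}$ from independent uniform times $\tau_i\in[0,1]$, and let $V(u)=\sum_iz_i\mathbf 1[\tau_i\le u]$.

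We have $V(\frac12)=\frac12(\bar z+\sum_i\pm z_i)$ with independent fair signs. By the Paley–Zygmund inequality, $|\sum_i\pm z_i|\ge\|z\|_2/2$ with probability at least $3/16$. By symmetry, $|V(\frac12)|\ge\frac14$ with probability at least $3/32$. In that case $|W_0+V(u_0)|\ge\frac18$ for some $u_0\in\{0,\frac12\}$.

The process $(V(u)-u\bar z)/(1-u)$ is a mean-zero martingale with variance at most $u/(1-u)$. For $w=10^{-4}$, Doob's inequality gives
$$\mathbb P\Big(\max_{u\le w}|V(u)|\ge\tfrac18\Big)\le\frac{256w}{1-w}<0.03 .$$
On $[0,w]$, the process $V(\frac12+u)-V(\frac12)$ has the same law as $V(u)$. Also, both intervals $[u_0,u_0+w]$ contain at least $wb/2$ of the times, with probability tending to $1$ as $b\to\infty$. So for $b\ge b_0$, with probability at least $0.03$, there is an interval $J$ of at least $wb/2$ indices on which $W_j$ has one strict sign.

Choose such a $J$ as a function of the order of $B\setminus\{a,a'\}$. Let $\mathcal G$ be the event that $J$ exists, $a$ is below $a'$, and $p,p'\in J$. Each placement of $a$ and $a'$ has conditional probability $1/(b(b-1))$, so $\mathbb P(\mathcal G)\ge0.03\,w^2/8$.

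On $\mathcal G$, the product (2) is strictly monotone in $p'$ for fixed $p$. So any value of $X'/X$ arises from at most $|J|\le b-1$ placements. This gives the bound $1/b$. ∎

The next lemma passes from quotients to products.

**Lemma 3.** *Let $W$ be $(\kappa,\epsilon_1)$-diffuse and independent of $(X,X')$. Suppose $X$ and $X'$ have the same law and $X'/X$ is $(\kappa,\epsilon_2)$-diffuse. Then $WX$ is $(\kappa^2/4,\epsilon)$-diffuse, where $\epsilon=\sqrt{2\epsilon_1\epsilon_2}/\kappa$.*

*Proof.* Let $\mathcal G$ be the intersection of the two witnessing events, so $\mathbb P(\mathcal G)\ge\kappa^2$. Let $H$ be the set of values that $WX$ takes with probability above $\epsilon$. Then $|H|\le1/\epsilon$.

The equations $WX=y$ and $WX'=y'$ force $X'/X=y'/y$ and $W=y/X$. So they hold together with $\mathcal G$ with probability at most $\epsilon_1\epsilon_2$. Summing over $y,y'\in H$ gives
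$$\mathbb P(\mathcal G,\ WX\in H,\ WX'\in H)\le\kappa^2/2 .$$
Since $WX$ and $WX'$ have the same law, $2\,\mathbb P(WX\notin H)\ge\kappa^2/2$. The event $\{WX\notin H\}$ is the required witness. ∎

**Lemma 4.** *If $X_1,\dots,X_t$ are independent and $(\kappa,\epsilon)$-diffuse, then for every $A>0$,*
$$\mathbb P(X_1\cdots X_t\in Z)=O(\epsilon+t^{-A}).$$
*The implied constant depends only on $n$, $\kappa$ and $A$.*

*Proof.* We may assume that $t$ is large. Conditioning on some factors only changes the coefficients $c_r$, so we may discard factors.

Except with probability $e^{-\Omega(t)}$, at least $\kappa t/2$ witnessing events occur. Condition on which ones occur, and discard the other factors. After changing $t$ and $\epsilon$ by constant factors, we may assume that $\mathbb P(X_s=x)\le\epsilon$ for all $s$ and $x$.

Let $\rho=\lceil2^nA\rceil$. A *flat* is a coset of a $\mathbb Q$-subspace of $G$ of dimension at most $\rho$. Normalize $x_n=1$ and absorb a coset representative into the coefficients. Fact 2 then shows that a flat contains at most $K=K(n,\rho)$ points of $Z$. Call $X_s$ *spread* if it lies in each flat with probability less than $1/2$.

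**Case 1: at least $t/2$ factors are not spread.** For each of them, fix a flat of probability at least $1/2$. Except with probability $2^{-t/2}$, one of them lands in its flat. Condition on the first such index $s$ and on all the other factors. The product now lies in a fixed flat and takes each value with probability at most $2\epsilon$. So the probability in question is at most $2K\epsilon+2^{-t/2}$.

**Case 2: at least $t/2$ factors are spread.** Let $w=\lfloor t/(2n\rho)\rfloor$. Form independent products $Y_1,\dots,Y_{n-1}$, each consisting of $w$ groups of $\rho$ spread factors, and discard the rest. We first show that
$$\eta:=\max_{j,x}\mathbb P(Y_j=x)=O(t^{-\rho/2}).\tag{3}$$

Generate each factor $X_s$ of $Y_j$ by a fair coin that selects one of two independent copies $U_s,U_s'$. Reveal the quotients $y_s=U_s/U_s'$ of a group one at a time. Each avoids the span of its predecessors with conditional probability at least $1/2$. So they are linearly independent with probability at least $2^{-\rho}$. Except with probability $e^{-\Omega(t)}$, this happens in at least $w'=\lceil2^{-\rho-1}w\rceil$ groups.

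Condition on all the copies, and on the coins outside $w'$ such groups. The quotients generate a group isomorphic to some $\mathbb Z^D$. For uniform $\zeta\in[0,1]^D$, the values $\langle y_s,\zeta\rangle \bmod 1$ within one of the $w'$ groups are independent and uniform. By Fourier inversion and Hölder's inequality over these groups, every point probability is at most
$$\int_{[0,1]^D}\prod_s|\cos\pi\langle y_s,\zeta\rangle|\,d\zeta\le\Big(\int_0^1|\cos\pi x|^{w'}dx\Big)^{\rho}\le (w')^{-\rho/2}.$$
This proves (3).

Now view elements of $G$ as rays in $\mathbb R^n$, and let $H=\{x:\sum_rc_rx_r=0\}$. Define
$$p_j=\sup\mathbb P(gY_1\cdots Y_j\in V\cap Z),$$
where the supremum is over $g\in G$ and real linear subspaces $V\subseteq H$ of dimension at most $j$. Clearly $p_0=0$.

Fix $j\ge1$, and fix such $g$ and $V$ with $V\cap Z\ne\emptyset$. Then $\lambda V\ne V$ for every $\lambda\ne1$ in $G$. Otherwise $V$ would be invariant under all polynomials in the diagonal matrix $\lambda$. These include the projection onto the coordinates where $\lambda_r=\lambda_1$, so a proper subsum would vanish throughout $V$.

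Put $W=gY_1\cdots Y_{j-1}$, and let $Y_j'$ be an independent copy of $Y_j$. By the Cauchy–Schwarz inequality,
$$\mathbb P(WY_j\in V\cap Z)^2\le\mathbb P(WY_j\in V\cap Z,\ WY_j'\in V)\le\eta+p_{j-1}.$$
For the last step, condition on $Y_j,Y'_j$ and put $\lambda=Y_j/Y_j'$. We have $\lambda=1$ with probability at most $\eta$. Otherwise $WY_j$ must lie in $V\cap\lambda V$, which has dimension at most $j-1$.

Induction gives $p_j\le2\eta^{2^{-j}}$. Taking $V=H$ and $j=n-1$ yields the bound $O(t^{-\rho/2^n})=O(t^{-A})$. ∎

*Proof of Theorem 2.* If $\Pr(R\mid\sigma)=0$, there is a minimal nonempty vanishing subsum, and it has at least two terms. There are at most $2^n$ subsets of atoms. So, with $\delta=(1-\gamma)/3$, it suffices to prove in the setting above that
$$\mathbb P(P(R)\in Z)=O(m^{-1+2\delta}),$$
with a constant depending only on $n$ and $\delta$.

Let the largest parallel class have size $m-q$. If $q\le m^{2\delta}$, apply Lemma 1.

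Otherwise let $t=\lfloor m^\delta\rfloor$ and $b=\lfloor m/t\rfloor$. Cut the lowest $tb$ positions into $t$ consecutive blocks of size $b$. The probability that some block lies within one parallel class is at most $t(1-q/m)^{b-1}=e^{-\Omega(m^\delta)}$.

Condition on the set of alternatives in each block and on the entries in the remaining positions, and assume that every block meets two classes. By (1), $P(R)$ is a fixed element of $G$ times $t$ independent block factors.

A constant is $(1,1)$-diffuse. By Lemmas 2 and 3 and induction on $j$, a product of $j$ block factors is $(\kappa_j,\,C_jb^{-1+2^{-j}})$-diffuse, where $\kappa_j,C_j>0$ depend only on $j$. Fix $j$ with $2^{-j}\le\delta$. We obtain $\lfloor t/j\rfloor$ independent products, each $(\kappa_j,O(m^{-1+2\delta}))$-diffuse. Condition on the leftover factors and apply Lemma 4 with $A=1/\delta$. ∎

We can now find one short list that works for all pairs of mixtures.

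**Theorem 3.** *Fix $k$ and $C>4$. With probability tending to $1$ as $m\to\infty$, a set of $N=\lceil Ckm\rceil$ independent uniform linear orders identifies every mixture. No set of fewer than $km-1$ partial orders does so.*

*Proof.* An open subset of $\mathbb R^{km-1}$ parameterizes distinct mixtures. By invariance of domain, it has no continuous injection into a Euclidean space of lower dimension. This proves the second statement.

For the first, choose $\gamma<1$ with $C\gamma>2(1+\gamma)$. Put $\epsilon=m^{-\gamma}$, $M=\lceil N/\epsilon\rceil$ and $v=2km$.

Write a signed measure $\sigma$ with at most $2k$ atoms using $2k$ terms. Scale each component so that $\theta_1^{(r)}=1$, and absorb the numerator of (1) into $c_r$. Then $\Pr(R\mid\sigma)=0$ exactly when
$$Q_R=\sum_{r=1}^{2k}c_r\prod_{r'\ne r}\prod_{j=1}^m\theta^{(r')}(T_j(R))$$
vanishes. This is a polynomial of degree at most $v$ in $v$ variables.

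Draw independent uniform orders $R_1,\dots,R_M$. Let $\beta$ be the probability that the first $N$ fail to identify some mixture. When they fail, choose a nonzero $\sigma$, depending only on these $N$ orders, that vanishes on all of them. By Theorem 2 and Markov's inequality, with conditional probability at least $1/2$ it vanishes on at most $2\epsilon M$ of the others. So with probability at least $\beta/2$, some zero pattern of $Q_{R_1},\dots,Q_{R_M}$ contains $\{1,\dots,N\}$ and has size at most $3\epsilon M$.

Permuting the sample uniformly at random does not change its law. Under this permutation, a given pattern of size at most $3\epsilon M$ covers the first $N$ places with probability at most $(3\epsilon)^N$. By Fact 3 there are at most $(e(M+1))^v$ patterns. Since $M=O(m^{1+\gamma})$,
$$\beta\le2(e(M+1))^v(3\epsilon)^N\le\exp\Big(km\big[(2+2\gamma-C\gamma)\log m+O(1)\big]\Big)\to0.\qquad∎$$

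## 6 Matching Upper Bounds

**Theorem 4.** *For each $k$ there is a constant $C_k$ such that the following hold for all $2k\le l\le m$, using $l$-way orders only.*

*(a) $N_k(m,l)\le C_k\,m(9m/l)^h$.*

*(b) $N_{\vec\alpha}(m,l)\le C_k\,m(9m/l)^{h'}$ for all $\vec\alpha$ outside a finite union of proper linear subspaces of $\mathbb R^k$ that depends only on $k$. One set of orders works for all such $\vec\alpha$.*

*When $l$ is sufficiently large in terms of $k$, one can take $C_k=45k$.*

We apply Theorem 3 to overlapping subsets of alternatives. The results are joined using the following standard bound on null designs (see [8, 13]).

**Lemma 5.** *Let $\sigma$ be a nonzero, finitely supported signed measure on a product set. If its marginals on all sets of at most $d$ coordinates vanish, including its total mass, then it has at least $2^{d+1}$ atoms.*

*Proof.* Zero total mass forces at least two atoms, which settles $d=0$. For $d>0$, split $\sigma$ according to the value of a coordinate in which two atoms differ. At least two parts are nonzero, and each has vanishing marginals on all sets of at most $d-1$ coordinates. Apply induction. ∎

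The next auxiliary lemma is used only for the finitely many values of $l$ that Theorem 3 does not reach. The case of four components is due to [18].

**Lemma 6.** *Any $n\le m$ Plackett-Luce distributions with distinct parameters over $m\ge2$ alternatives are linearly independent.*

*Proof.* We use induction on $m$, the case $m=2$ being clear. Let $m\ge3$, and suppose that $\sum_{r=1}^nc_r\Pr(\cdot\mid\theta^{(r)})=0$ with all $c_r\ne0$. Then $n\ge2$, so some coordinate $i$ is *varying*, meaning that $\theta_i^{(r)}$ depends on $r$.

For an order $R'$ of $\mathcal A\setminus\{a_i\}$, the linear order $a_i\succ R'$ has probability $\theta_i\Pr(R'\mid\theta)$. Hence, for all $R'$ and $\lambda$,
$$\sum_rc_r(\theta_i^{(r)}-\lambda)\Pr(R'\mid\theta^{(r)})=0 .$$
Let $J$ be the set of $r$ such that $\theta^{(r)}$ is proportional to $\theta^{(1)}$ outside coordinate $i$. When $\lambda$ is one of the values $\theta_i^{(r)}$, at most $m-1$ terms remain, and induction gives $\sum_{r\in J}c_r(\theta^{(r)}_i-\lambda)=0$. Using two such values gives $\sum_{r\in J}c_r=0$. So $J$ contains some $r(i)\ne1$.

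The factor of proportionality is not $1$, because both points lie in $\Delta$ and are distinct. Hence every coordinate is varying, and $r(i)$ exists for every $i$. These indices are distinct: as $m\ge3$, proportionality outside $i$ and outside $i'\ne i$ implies equality. Thus $n\ge m+1$, a contradiction. ∎

*Proof of Theorem 4.* By Theorem 3 and Lemma 6, there is $c_k$ such that, for every $l\ge2k$, some set of at most $c_kl$ linear orders identifies $k$-PL over $l$ alternatives. For large $l$ we may take $c_k=5k$.

Let $d=h+1$ in (a) and $d=h'+1$ in (b). In both cases $l\ge2k\ge2^d\ge2d$. Partition $\{a_2,\dots,a_m\}$ into $g=\lceil(m-1)/b\rceil$ groups of size at most $b=\lfloor(l-1)/d\rfloor$. Since $b\ge l/(2d)$, we have $d\le g\le3dm/l$.

For each choice of $d$ groups, take a set $B$ of exactly $l$ alternatives that contains these groups and $a_1$. Put into $E$ at most $c_kl$ orders of $B$ that identify $k$-PL over $B$. Then
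$$|E|\le c_kl\binom gd\le c_kl\,(9m/l)^d=9c_k\,m(9m/l)^{d-1}.$$

Suppose that $\mu$ and $\nu$ agree on $E$. Then they induce the same mixture over each $B$. Use the coordinates $x_i=\theta_i/\theta_1$, $2\le i\le m$, on $\Delta$. In these coordinates, $\mu$ and $\nu$ have the same marginal on every set of at most $d$ coordinates.

**(a)** The measure $\mu-\nu$ has at most $2k<2^{d+1}$ atoms, so it is zero by Lemma 5.

**(b)** Write $\mu=\sum_{r=1}^k\alpha_r\delta_{x^r}$ and $\nu=\sum_{r=1}^k\beta_r\delta_{y^r}$, allowing repeated points. For every set $D$ of at most $d$ coordinates and every value $z$, form the row
$$\big((\mathbf 1[x^r_D=z])_r\ \big|\ (\mathbf 1[y^r_D=z])_r\big).$$
Deleting duplicate rows gives a $0/1$ matrix $(A\mid A')$ with $A\vec\alpha=A'\vec\beta$.

For given $k$ there are finitely many $0/1$ matrices with $2k$ columns and distinct rows. Each defines a linear subspace $\{u\in\mathbb R^k:Au\in\operatorname{col}A'\}$. Exclude all of these subspaces that are proper.

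For every remaining $\vec\alpha$, each column of $A$ is a linear combination of the columns of $A'$. So for each $r$, some measure $\delta_{x^r}-\sum_s\lambda_s\delta_{y^s}$ has vanishing marginals on all sets of at most $d$ coordinates. It has at most $k+1<2^{d+1}$ atoms, so it is zero by Lemma 5. Thus every $x^r$ is one of the $y^s$. Now $\mu-\nu$ has at most $k$ atoms, and Lemma 5 gives $\mu=\nu$. ∎

## 7 Conclusions and Future Work

For every fixed $k$ and all $2k\le l\le m$, we have determined the order of the number of preselected marginal probabilities needed to identify $k$-PL. With orders of bounded length, the linear bound of [19] extends neither to uniform mixtures of two components nor to any vector of three or more mixing coefficients. In those cases a linear number of orders suffices exactly when $l=\Omega(m)$.

Our results concern exact probabilities and give no bounds on sample size or running time. The sets in Theorem 3 are random, and the proof needs $m$ to be very large in terms of $k$. Three questions remain: constructing such sets explicitly, closing the gap between $km-1$ and $(4+o(1))km$, and deciding whether top orders alone attain the bounds of Theorem 4.
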